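# Aggregating Nonexpansive Denoisers into One Convex Regularizer via Transport of Residuals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares with a convex regularizer always gives a nonexpansive denoiser. Most nonexpansive denoisers, however, do not come from any regularizer. We show that under Gaussian noise this extra freedom is worth at most a factor of four: for every nonexpansive denoiser, in every dimension, there is a convex regularizer whose mean squared error is at most four times as large *at every signal*. More generally, any $M$ such denoisers can be replaced by *one* convex regularizer, fixed before the data are seen. Its risk is at most $4+\epsilon$ times that of the best candidate, plus $O(\sigma^2\log M/\epsilon)$. Three lower bounds delimit these results. No constant factor is possible once the Lipschitz constant exceeds one. No regularizer can aggregate with a factor below two. With factor one, no estimator of any kind can aggregate two convex regularizers at a polylogarithmic cost. In particular, tuning singular value thresholding has a polynomial price, whereas tuning ridge regression is known to cost $O(\sigma^2)$.

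## 1 Introduction

Convex regularization is the standard way to exploit structure in high-dimensional estimation. Its denoiser, the proximal map, is nonexpansive and is a gradient [21]. Plug-and-play methods [31, 26] replace this map by a trained network. To retain convergence guarantees, the network is commonly constrained to be nonexpansive in some form [24] or, more weakly, pseudo-contractive [34]. It is not required to be a gradient, and practical denoisers are not gradients [25]. Nevertheless, learned convex regularizers compete well with such constrained networks in experiments [16].

For *linear* estimators the theory is well developed. Cohen [10] showed that each one is matched or improved, at every signal, by a symmetric matrix with eigenvalues in $[0,1]$, that is, by a proximal map. Moreover, one can compete with the best of $M$ nonexpansive affine estimators at an additive cost $O(\sigma^2\log M)$, without splitting the sample [19, 12, 2]. For ridge regression with any grid of parameters, the cost is only $O(\sigma^2)$ [3].

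Much less is known for nonlinear estimators. Bellec [1] posed the aggregation problem for the Lasso path and obtained bounds that depend on the sizes of the supports. Bellec and Zhang [4] select among Lipschitz estimators by Stein's unbiased risk estimate. Their remainder is polynomial in the dimension, and they show that this is unavoidable for that rule. Other work compares convex regularizers with one another [29] or with the Bayes estimator [8, 28]. We know of no earlier answer to the following questions.

1. Can a nonexpansive denoiser be much more accurate than every convex regularizer?
2. Can one convex regularizer do the work of many?
3. Does the logarithmic cost of aggregation, with leading constant one, extend from affine estimators to convex regularizers?

We answer all three. For the first, the gain is at most a factor of four. For the second, any countable family of nonexpansive denoisers $f_j$, with weights $w_j$ summing to at most one, admits a single convex $\Omega$ such that
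$$
R(\operatorname{prox}_\Omega,\mu)\le\inf_j\Big\{(4+\epsilon)R(f_j,\mu)+\frac{C\sigma^2}{\epsilon}\log\frac1{w_j}\Big\}\qquad\text{for all }\mu\in\mathbb R^n .
$$
Here $R$ is the mean squared error, $\epsilon\in(0,1]$ is fixed in advance, and $C$ is absolute. The third answer is negative. For nuclear norm denoising of $d\times d$ matrices, every estimator loses at least $c\sigma^2d^{1/8}$ to the best tuning parameter at some signal.

The main obstacle is that being a gradient is a global constraint, so a denoiser cannot be repaired by symmetrizing its Jacobian point by point. We instead fix a prior on the signal and use optimal transport to build a denoiser whose *residual* is exactly Gaussian. Caffarelli's contraction theorem [7] makes it a proximal map. Our key inequality shows that it is close to every accurate denoiser with a monotone residual. The proof adapts the change-of-variables method of McCann [20] and Cordero-Erausquin [11]. Contractive transport maps are also studied in [17], and transport toward the law of the signal is used for denoising in [15].

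Section 2 sets up the problem. Section 3 proves the key inequality, and Section 4 derives the main theorem from it. Section 5 extends the theorem to linear models. Section 6 contains the lower bounds.

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Euclidean, Frobenius and operator norms, and $Df$ for the Jacobian of $f$. The vectors $g,g'$ are independent standard Gaussians with density $\varphi$. A map $F$ is *nonexpansive* if it is $1$-Lipschitz, and *monotone* if $\langle F(y)-F(y'),y-y'\rangle\ge0$ for all $y,y'$. The proper closed convex functions on a Euclidean space $V$ form the class $\Gamma_0(V)$. Logarithms are natural, and $H(J)$ is the entropy of a discrete variable $J$.

## 2 Basics and Motivation

We observe
$$
y=\mu+\sigma g\in\mathbb R^n, \tag{1}
$$
where $\mu$ is unknown and $\sigma>0$ is known. A denoiser is a Borel map $f:\mathbb R^n\to\mathbb R^n$, and its risk is $R(f,\mu)=\mathbb E\|f(y)-\mu\|^2$. A regularizer $\Omega\in\Gamma_0(\mathbb R^n)$ defines the denoiser
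$$
\operatorname{prox}_\Omega(y)=\operatorname*{argmin}_u\ \tfrac12\|y-u\|^2+\Omega(u).
$$
Let $\mathcal P$ be the set of all these maps.

**Theorem 1 (Moreau [21]).** *A map $T$ belongs to $\mathcal P$ if and only if it is nonexpansive and is the gradient of a convex function. If $T\in\mathcal P$, then $\mathrm{id}-T\in\mathcal P$.*

Consequently, $\mathcal P$ is convex. It is also closed under locally uniform limits, because the potentials $y\mapsto\int_0^1\langle T(ty),y\rangle\,dt$ converge along with the maps. We compare $\mathcal P$ with a much larger class.

**Definition 2.** A denoiser $f$ is *pseudo-contractive* if its residual map $\mathrm{id}-f$ is monotone, that is, if $\langle f(y)-f(y'),y-y'\rangle\le\|y-y'\|^2$ for all $y,y'$.

Every nonexpansive denoiser is pseudo-contractive.

The usual ways of combining regularizers do not compete with the best candidate. Suppose that $\Omega_1,\dots,\Omega_M$ are the indicator functions of $M\ge2$ orthogonal lines and that $\mu$ lies on one of them. The best candidate has risk $\sigma^2$. The sum of the regularizers forces the estimate to be zero, with risk $\|\mu\|^2$. Their infimal convolution projects onto the span of the lines, with risk $M\sigma^2$.

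Our construction has three steps.

- **Step 1.** For a given prior, we construct a proximal map and compare it with smooth pseudo-contractive denoisers.
- **Step 2.** We remove the smoothness assumption and a Jacobian term from the comparison.
- **Step 3.** We pass from a bound for each prior to one regularizer that works at every signal.

## 3 The Transport Denoiser of a Prior

This section carries out Step 1. Section 3.1 defines the denoiser, and Section 3.2 proves the comparison. Throughout, $\mu$ is random, takes finitely many values, and is independent of $g$. We denote the density of $y$ by $p$.

### 3.1 A Proximal Map with Gaussian Residual

We use the following facts from optimal transport. The stated form of the contraction theorem can be found in [9].

**Theorem 3 (Brenier [5], McCann [20], Caffarelli [7]).** *Let $p$ be a smooth positive probability density on $\mathbb R^n$ with finite second moment and $\nabla^2(-\log p)\preceq I$. There is a nonexpansive map $z$, the gradient of a convex function, that pushes $p$ forward to $\varphi$. It satisfies*
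$$
p(y)=\varphi(z(y))\det Dz(y)\quad\text{for almost every }y. \tag{2}
$$

Suppose that $\sigma=1$. Then
$$
p(y)=\varphi(y)\,\mathbb E_\mu\exp\big(\langle y,\mu\rangle-\tfrac12\|\mu\|^2\big).
$$
The second factor is log-convex, so Theorem 3 applies. We define the *transport denoiser* by
$$
T=\mathrm{id}-z .
$$
By Theorem 1, $T\in\mathcal P$. Almost everywhere, $Dz$ is symmetric and $0\prec Dz\preceq I$, where strict positivity follows from (2). For general $\sigma$, we apply this construction to $\mu/\sigma$ and use the map $y\mapsto\sigma T(y/\sigma)$, which is again in $\mathcal P$.

### 3.2 Comparison with Monotone Residuals

In the next theorem the competitor may depend on a label $J$, which may in turn depend on the unknown signal.

**Theorem 4.** *Let $J$ be a function of $\mu$. For each of its values $j$, let $f_j$ be a continuously differentiable pseudo-contractive denoiser. Then the transport denoiser satisfies, for every $s\in(0,1)$,*
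$$
(1-s)\,\mathbb E\|T(y)-f_J(y)\|^2\le \mathbb E\|f_J(y)-\mu\|^2+\frac{s\sigma^2}{1-s}\,\mathbb E\|Df_J(y)\|_F^2+\frac{2\sigma^2}{s}H(J). \tag{3}
$$

The proof rests on two lemmas.

**Lemma 5.** *If $F:\mathbb R^n\to\mathbb R^n$ is monotone and locally Lipschitz, then $\int\varphi(F(y))\,|\det DF(y)|\,dy\le1$.*

*Proof.* We have
$$
F^{-1}(v)=\{y:\langle F(u)-v,u-y\rangle\ge0\text{ for all }u\}.
$$
One inclusion is monotonicity. The other follows by taking $u=y+tw$ and letting $t\downarrow0$. Thus every fiber of $F$ is convex.

By the area formula [14], for almost every $v$ the fiber meets each centered ball of integer radius in a finite set. Such a convex set has at most one point. A second application of the area formula shows that the integral equals $\int\varphi(v)\,\#F^{-1}(v)\,dv\le1$. ∎

**Lemma 6.** *Let $Z$ be symmetric with $0\prec Z\preceq I$. Let $A$ be a square matrix whose symmetric part $B$ satisfies $B\preceq I$. For $s\in(0,1)$,*
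$$
\frac{\det\big((1-s)Z+s(I-A)\big)}{\det Z}\ \ge\ \exp\Big(-s\operatorname{tr}A-\frac{s^2\|A\|_F^2}{2(1-s)}\Big).
$$

*Proof.* The matrix in the numerator is $Q+K$, where $Q=(1-s)Z+s(I-B)\succ0$ and $K$ is skew-symmetric. The nonzero eigenvalues of $Q^{-1/2}KQ^{-1/2}$ form purely imaginary conjugate pairs. Hence $\det(Q+K)\ge\det Q$.

Let $C=(I-B)^{1/2}$. Since $Z^{-1}\succeq I$,
$$
\frac{\det Q}{\det Z}=\det\big((1-s)I+sCZ^{-1}C\big)\ge\det\big((1-s)I+sC^2\big)=\det(I-sB).
$$
For $x\le s$ we have $\log(1-x)\ge-x-x^2/(2(1-s))$. Apply this to the eigenvalues of $sB$, and use $\operatorname{tr}B=\operatorname{tr}A$ and $\|B\|_F\le\|A\|_F$. ∎

*Proof of Theorem 4.* By scaling we may take $\sigma=1$. We may also assume that the right side of (3) is finite. Put
$$
r_j=\mathrm{id}-f_j,\qquad F_j=(1-s)z+s\,r_j,\qquad U_j=\frac{\varphi(F_j)\,|\det DF_j|}{p}.
$$
Each $F_j$ is monotone and locally Lipschitz. Let $q_j=\mathbb P(J=j)$. The conditional density of $y$ given $J=j$ is at most $p/q_j$, so Lemma 5 gives
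$$
\mathbb E[U_j(y)\mid J=j]\le1/q_j. \tag{4}
$$

Because $f_j$ is pseudo-contractive, the symmetric part of $Df_j$ is at most $I$. By (2) and Lemma 6, $\log U_j\ge W_j$ almost everywhere, where
$$
W_j=\tfrac12\big(\|z\|^2-\|F_j\|^2\big)-s\operatorname{div}f_j-\frac{s^2}{2(1-s)}\|Df_j\|_F^2 .
$$
The variable $W_J(y)$ is integrable. Jensen's inequality and (4) yield
$$
\mathbb E\,W_J(y)\le\sum_jq_j\log(1/q_j)=H(J). \tag{5}
$$

It remains to compute the left side. Since $z-r_j=f_j-T$,
$$
\|z\|^2-\|F_j\|^2=s\big(\|z\|^2-\|r_j\|^2+(1-s)\|T-f_j\|^2\big).
$$
The vector $z(y)$ is standard Gaussian, so $\mathbb E\|z(y)\|^2=n$. Also, $r_J(y)=g-(f_J(y)-\mu)$. Gaussian integration by parts, conditionally on $\mu$, gives
$$
\mathbb E\|r_J(y)\|^2=n-2\,\mathbb E\operatorname{div}f_J(y)+\mathbb E\|f_J(y)-\mu\|^2 .
$$
Both the dimension and the divergence cancel, leaving
$$
\mathbb E\,W_J(y)=\frac s2\Big((1-s)\mathbb E\|T(y)-f_J(y)\|^2-\mathbb E\|f_J(y)-\mu\|^2-\frac{s}{1-s}\mathbb E\|Df_J(y)\|_F^2\Big).
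$$
Substituting this in (5) proves (3). ∎

**Remark 1.** For one smooth nonexpansive $f$, letting $s\downarrow0$ gives $\mathbb E\|T(y)-f(y)\|^2\le\mathbb E\|f(y)-\mu\|^2$. In mean square, $f$ is therefore at least as close to $T$ as it is to the signal. The factor four comes from the triangle inequality.

## 4 The Aggregated Regularizer

Sections 4.1 and 4.2 carry out Steps 2 and 3. The main theorem follows in Section 4.3.

### 4.1 Removing the Jacobian Term

The Jacobian term in (3) can be much larger than the risk. To control it, we split the noise into two independent parts, a device familiar in aggregation [22], and average the candidates over one part. This lowers the noise level. The following lemma restores it.

**Lemma 7.** *For $\Omega\in\Gamma_0(\mathbb R^n)$, $t\ge1$ and $\mu,v\in\mathbb R^n$,*
$$
\|\operatorname{prox}_{t\Omega}(\mu+tv)-\mu\|\le t\,\|\operatorname{prox}_\Omega(\mu+v)-\mu\| .
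$$

*Proof.* Let $e=\operatorname{prox}_\Omega(\mu+v)-\mu$. Then $v-e\in\partial\Omega(\mu+e)$, which implies
$$
\mu+e=\operatorname{prox}_{t\Omega}\big(\mu+tv-(t-1)e\big).
$$
By nonexpansiveness, $\operatorname{prox}_{t\Omega}(\mu+tv)$ is within $(t-1)\|e\|$ of $\mu+e$. ∎

**Proposition 8.** *Let $\mu$ take finitely many values, let $J$ be a function of $\mu$, and let the $f_j$ be pseudo-contractive. For every $s\in(0,1)$,*
$$
\inf_{T\in\mathcal P}\mathbb E\,R(T,\mu)\le\frac{4}{(1-s)^2}\,\mathbb E\,R(f_J,\mu)+\frac{4\sigma^2}{s(1-s)}H(J).
$$

*Proof.* Take $\sigma=1$, and assume that $\bar R=\mathbb E\,R(f_J,\mu)$ is finite. Discard labels of probability zero, and define
$$
\tilde f_j(u)=\mathbb E\,f_j(u+\sqrt s\,g').
$$
Each $f_j$ is square integrable under some Gaussian law with identity covariance. Since $s<1$, the Cauchy–Schwarz inequality justifies differentiating the Gaussian kernel under the integral. Thus $\tilde f_j$ is smooth. It is pseudo-contractive because it is an average of translates of $f_j$. Moreover,
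$$
\sqrt s\,D\tilde f_j(u)=\mathbb E\big[\big(f_j(u+\sqrt s\,g')-\tilde f_j(u)\big)g'^{\,T}\big].
$$
The coordinates of $g'$ are orthonormal, so Bessel's inequality gives
$$
s\|D\tilde f_j(u)\|_F^2\le\mathbb E\|f_j(u+\sqrt s\,g')-\tilde f_j(u)\|^2 .
$$
Let $\tau=\sqrt{1-s}$ and $\tilde y=\mu+\tau g$. Given $\mu$, the vector $\tilde y+\sqrt s\,g'$ has the law of $y$. The bias–variance decomposition therefore yields
$$
\mathbb E\|\tilde f_J(\tilde y)-\mu\|^2+s\,\mathbb E\|D\tilde f_J(\tilde y)\|_F^2\le\bar R. \tag{6}
$$

Let $\operatorname{prox}_\Omega$ be the transport denoiser at noise level $\tau$. At this level, the coefficient of the Jacobian term in (3) is exactly $s$. Theorem 4 and (6) give
$$
\mathbb E\|\operatorname{prox}_\Omega(\tilde y)-\tilde f_J(\tilde y)\|^2\le\frac{\bar R}{1-s}+\frac{2H(J)}s .
$$
Using (6) again, together with $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$, we obtain
$$
\mathbb E\|\operatorname{prox}_\Omega(\tilde y)-\mu\|^2\le\frac{4\bar R}{1-s}+\frac{4H(J)}s .
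$$
Finally, apply Lemma 7 with $t=1/\tau$ and $v=\tau g$. The average risk of $\operatorname{prox}_{\Omega/\tau}$ at noise level one is at most the last bound divided by $1-s$. ∎

### 4.2 From Priors to All Signals

The next lemma is a separation argument in the manner of Wald [33]. It needs no randomized estimators, because $\mathcal P$ is convex.

**Lemma 9.** *Let $b:\mathbb R^n\to[0,\infty]$. Suppose that $\inf_{T\in\mathcal P}\mathbb E\,R(T,\mu)\le\mathbb E\,b(\mu)$ for every finitely supported prior. Then some $T\in\mathcal P$ satisfies $R(T,\mu)\le b(\mu)$ for all $\mu$.*

*Proof.* We may assume that $b(\mu_0)<\infty$ for some $\mu_0$. Let $S\ni\mu_0$ be a finite set on which $b$ is finite, and put
$$
K=\{v\in\mathbb R^S:\ \text{some }T\in\mathcal P\text{ has }R(T,\mu)\le v_\mu\text{ for all }\mu\in S\}.
$$
The set $K$ is convex, since $\mathcal P$ is convex and the risk is convex in $T$.

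Suppose that $b|_S$ lies outside the closure of $K$. Then some vector $\pi\ne0$ satisfies $\inf_{v\in K}\langle\pi,v\rangle>\langle\pi,b|_S\rangle$. Increasing a coordinate does not leave $K$, so $\pi\ge0$. After normalization, $\pi$ is a prior that violates the hypothesis. It follows that, for every $\delta\in(0,1]$, the set
$$
\mathcal P(S,\delta)=\{T\in\mathcal P:R(T,\mu)\le b(\mu)+\delta\text{ for all }\mu\in S\}
$$
is nonempty.

Its members are nonexpansive and satisfy $\|T(\mu_0)-\mu_0\|\le\sqrt{b(\mu_0)+1}+\sigma\sqrt n$. By the Arzelà–Ascoli theorem and dominated convergence, $\mathcal P(S,\delta)$ is compact under locally uniform convergence. Every finite intersection of these sets contains another such set. Hence they have a common element. ∎

### 4.3 The Main Theorem

**Theorem 10.** *Fix $n\ge1$ and $\sigma>0$.*

*(i) For every pseudo-contractive denoiser $f$, there is $\Omega\in\Gamma_0(\mathbb R^n)$ such that*
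$$
R(\operatorname{prox}_\Omega,\mu)\le4R(f,\mu)\qquad\text{for all }\mu\in\mathbb R^n .
$$

*(ii) Let $(f_j)$ be a finite or countable family of pseudo-contractive denoisers, with weights $w_j>0$ and $\sum_jw_j\le1$. For every $s\in(0,1)$, there is $\Omega\in\Gamma_0(\mathbb R^n)$ such that, for all $\mu\in\mathbb R^n$,*
$$
R(\operatorname{prox}_\Omega,\mu)\le\inf_j\Big\{\frac{4R(f_j,\mu)}{(1-s)^2}+\frac{4\sigma^2}{s(1-s)}\log\frac1{w_j}\Big\}. \tag{7}
$$

*Proof.* For (i), apply Proposition 8 with a constant label and let $s\downarrow0$. This verifies the hypothesis of Lemma 9 for $b=4R(f,\cdot)$.

For (ii), let $b(\mu)$ be the right side of (7). Consider a finitely supported prior with $\mathbb E\,b(\mu)<\infty$. Choose $J(\mu)$ to attain the infimum within $\delta>0$. Gibbs' inequality gives $H(J)\le\mathbb E\log(1/w_J)$. By Proposition 8,
$$
\inf_{T\in\mathcal P}\mathbb E\,R(T,\mu)\le\mathbb E\,b(\mu)+\delta .
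$$
Let $\delta\downarrow0$ and apply Lemma 9. ∎

**Remark 2.** Choosing $s$ with $4/(1-s)^2=4+\epsilon$ gives the bound in the introduction. Choosing $s=1/2$ and equal weights gives $16(\min_jR(f_j,\mu)+\sigma^2\log M)$. For $\log M\le n$, a remainder of this order is necessary even for constant candidates [30].

**Remark 3.** Fix a prefix code for all nonexpansive ReLU networks on $\mathbb R^n$ with rational parameters, and let $\ell(f)$ be the code length. By Kraft's inequality, one convex regularizer has risk at most $16(R(f,\mu)+\sigma^2\ell(f))$ for all these networks and all signals simultaneously.

## 5 Extension to Linear Models

Let $y=X\beta^*+\sigma g$, where $X$ is any nonzero matrix with $m$ columns. Let $V$ be its range and $n=\dim V$. The projection $P_Vy$ follows model (1) in $V$. For $\Omega\in\Gamma_0(V)$, let
$$
\hat\beta_\Omega\in\operatorname*{argmin}_\beta\ \tfrac12\|y-X\beta\|^2+\Omega(X\beta),
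$$
so that $X\hat\beta_\Omega=\operatorname{prox}_\Omega(P_Vy)$. We measure accuracy by the prediction risk $\mathcal R(\hat\beta)=\mathbb E\|X(\hat\beta-\beta^*)\|^2$. The regularizers below depend on $X$ and $\sigma$, but not on $y$ or $\beta^*$.

### 5.1 Plug-and-Play Fixed Points

Let $\mathcal A$ be a monotone, possibly set-valued, operator on $\mathbb R^m$. Consider
$$
X^T(y-X\hat\beta)\in\mathcal A(\hat\beta). \tag{8}
$$
For $\lambda>0$ and a pseudo-contractive $f$, the choice $\mathcal A=\lambda(\mathrm{id}-f)$ gives regularization by denoising [26]. For a firmly nonexpansive $f$, the choice $\mathcal A=\lambda(f^{-1}-\mathrm{id})$ gives the plug-and-play fixed points of [24].

**Corollary 11.** *Suppose that (8) has a solution $\hat\beta$ for every $y$. Then there is $\Omega\in\Gamma_0(V)$ with $\mathcal R(\hat\beta_\Omega)\le4\mathcal R(\hat\beta)$ for all $\beta^*$.*

*Proof.* For solutions at $y$ and $y'$, monotonicity gives
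$$
\|X(\hat\beta-\hat\beta')\|^2\le\langle P_V(y-y'),X(\hat\beta-\hat\beta')\rangle .
$$
Thus $X\hat\beta$ is a nonexpansive function of $P_Vy$, and Theorem 10(i) applies. ∎

### 5.2 Sums of Regularizers without Tuning

Let $h_1,\dots,h_k:\mathbb R^m\to[0,\infty)$ be convex, with $h_i(0)=0$ and $\sum_ih_i$ coercive. The sparse-group Lasso [27] is an example with $k=2$. For $\lambda\in(0,\infty)^k$, let $\hat\beta_\lambda$ minimize
$$
G_\lambda(\beta)=\tfrac12\|P_Vy-X\beta\|^2+\sum_i\lambda_ih_i(\beta).
$$

**Corollary 12.** *For every $\epsilon>0$, there is $\Omega\in\Gamma_0(V)$ such that, for all $\beta^*$ and all $\lambda$,*
$$
\mathcal R(\hat\beta_\Omega)\le(4+\epsilon)\mathcal R(\hat\beta_\lambda)+C_\epsilon\sigma^2\Big(k\log\Big(1+n+\frac{\|X\beta^*\|^2}{\sigma^2}\Big)+\sum_i\log(1+|\log\lambda_i|)\Big),
$$
*where $C_\epsilon$ depends only on $\epsilon$.*

*Proof.* Each $\hat\beta_\lambda$ solves an instance of (8), so its fit is nonexpansive. For integers $q\ge1$ and $l\in\mathbb Z^k$, take the candidate with parameters $(e^{l_i/q})_{i\le k}$ and weight
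$$
w_{q,l}=\frac1{q(q+1)}\prod_{i=1}^k\frac1{2(1+|l_i|)(2+|l_i|)} .
$$
These weights sum to at most one. Apply Theorem 10(ii) with $4/(1-s)^2=4+\epsilon/2$.

Given $\beta^*$ and $\lambda$, set $q=\lceil n+\|X\beta^*\|^2/\sigma^2\rceil$ and $l_i=\lceil q\log\lambda_i\rceil$. The corresponding parameter $\lambda'$ satisfies $\lambda\le\lambda'\le(1+2/q)\lambda$ coordinatewise. Strong convexity in $X\beta$ gives
$$
\tfrac12\|X(\hat\beta_\lambda-\hat\beta_{\lambda'})\|^2\le G_{\lambda'}(\hat\beta_\lambda)-\min G_{\lambda'}\le\frac2q\min G_\lambda\le\frac{\|P_Vy\|^2}q .
$$
The last expression has mean at most $\sigma^2$. Hence $\mathcal R(\hat\beta_{\lambda'})\le(1+\delta)\mathcal R(\hat\beta_\lambda)+2(1+1/\delta)\sigma^2$ for every $\delta>0$. Choose $\delta$ with $(1+\delta)(4+\epsilon/2)=4+\epsilon$, and bound $\log(1/w_{q,l})$ using $|l_i|\le1+q|\log\lambda_i|$. ∎

## 6 Lower Bounds

Sections 6.1 and 6.2 concern the hypothesis and the leading constant of Theorem 10. Section 6.3 concerns arbitrary estimators. We take $\sigma=1$ throughout; the general case follows by scaling.

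### 6.1 The Lipschitz Constant Cannot Exceed One

**Proposition 13.** *For every $L>1$ and $C>0$, there is an $L$-Lipschitz denoiser $f$ on $\mathbb R$ for which no $T\in\mathcal P$ satisfies $R(T,\cdot)\le C\,R(f,\cdot)$.*

*Proof.* Let $f(y)=\max(-a,\min(a,Ly))$. A Gaussian tail bound gives
$$
R(f,\pm a)\le4a^2\exp\big(-a^2(1-1/L)^2/2\big),
$$
which tends to zero as $a\to\infty$. If $T$ is nonexpansive and $0<g<a$, then
$$
\big(a-T(a-g)\big)+\big(T(-a+g)+a\big)\ge2g .
$$
Therefore $R(T,a)+R(T,-a)\ge2\,\mathbb E[g^2\mathbf 1_{\{0<g<a\}}]$, which tends to one. ∎

### 6.2 Aggregation by a Regularizer Loses a Factor of Two

The denoisers $0$ and $\mathrm{id}$ belong to $\mathcal P$ and have risks $\|\mu\|^2$ and $n$.

**Proposition 14.** *If $T$ is nonexpansive and $R(T,0)\le\delta n$ with $\delta<1$, then*
$$
\sup_\mu R(T,\mu)\ge n\big(1+(1-\sqrt\delta)^2\big).
$$
*Thus a uniform bound $R(T,\mu)\le C\min(\|\mu\|^2,n)+o(n)$ requires $C\ge2$.*

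*Proof.* Let $r=\mathrm{id}-T$, and draw $\mu\sim N(0,(t^2-1)I)$ with $t>1$. Then $y=tu$ with $u$ standard Gaussian, and $\mathbb E[g\mid y]=u/t$. Hence
$$
\mathbb E\,R(T,\mu)=\mathbb E\|g-r(y)\|^2=n(1-t^{-2})+\mathbb E\|r(tu)-u/t\|^2 .
$$
Since $r$ is monotone,
$$
\mathbb E\langle r(tu),u\rangle\ge\mathbb E\langle r(u),u\rangle=n-\mathbb E\langle T(u),u\rangle\ge(1-\sqrt\delta)n .
$$
For large $t$, the Cauchy–Schwarz inequality gives $\mathbb E\|r(tu)-u/t\|^2\ge n(1-\sqrt\delta-1/t)^2$. Let $t\to\infty$. ∎

### 6.3 Leading Constant One Has a Polynomial Price

We now identify $\mathbb R^n$ with the symmetric $d\times d$ matrices under the Frobenius inner product. Let $\mathcal S_\lambda$ be the proximal map of $\lambda$ times the nuclear norm. It soft-thresholds the eigenvalues at level $\lambda$. We set $\mathcal S_\infty=0$.

**Theorem 15.** *There is $c>0$ with the following property. For every sufficiently large $d$, there is $\lambda_d$ such that every denoiser $f$ satisfies*
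$$
\sup_{\operatorname{rank}\mu\le1}\Big[R(f,\mu)-\min_{\lambda\in\{\lambda_d,\infty\}}R(\mathcal S_\lambda,\mu)\Big]\ge c\,d^{1/8}.
$$

We use rank-one signals just below the spectral detection threshold. Put
$$
\eta=10^{-3}d^{-1/2},\qquad\varepsilon=\sqrt\eta,\qquad\theta=1-\varepsilon,\qquad\kappa=\sqrt{d/2},\qquad\lambda_d=\kappa(2-\eta),
$$
and let $\mu_v=\kappa\theta vv^T$ for unit vectors $v$. On these signals, thresholding gains a polynomial amount over the zero estimator. Appendix A proves this in the following form.

**Lemma 16.** *There is $c_1>0$ such that $R(\mathcal S_{\lambda_d},\mu_v)\le\|\mu_v\|_F^2-c_1d^{1/4}$ for all large $d$ and all unit vectors $v$.*

We combine this lemma with a constrained risk argument, as in Brown and Low [6], and the standard second moment calculation for spiked matrices [23].

*Proof of Theorem 15.* Let $\Delta$ be the supremum, which we may assume finite. Taking $\mu=0$ gives $\mathbb E\|f(g)\|_F^2\le\Delta$.

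Let $v,v'$ be independent and uniform on $\{\pm d^{-1/2}\}^d$, and define
$$
\Phi(y)=\mathbb E_v\big[\mu_v\exp\big(\langle\mu_v,y\rangle-\tfrac12\|\mu_v\|_F^2\big)\big].
$$
We have $\langle\mu_v,\mu_{v'}\rangle=\theta^2\xi^2/2$, where $\xi=\sqrt d\,\langle v,v'\rangle$ is a normalized sum of independent signs. The even moments of $\xi$ are at most those of a standard Gaussian. Therefore
$$
\mathbb E\|\Phi(g)\|_F^2=\mathbb E\Big[\frac{\theta^2\xi^2}2e^{\theta^2\xi^2/2}\Big]\le\frac{\theta^2}{2(1-\theta^2)^{3/2}}\le\varepsilon^{-3/2}.
$$
A change of measure and the Cauchy–Schwarz inequality give
$$
\mathbb E\langle f(\mu_v+g),\mu_v\rangle=\mathbb E\langle f(g),\Phi(g)\rangle\le\sqrt\Delta\,\varepsilon^{-3/4}.
$$
The norm $\|\mu_v\|_F$ does not depend on $v$. Together with Lemma 16, the last inequality yields
$$
\|\mu_v\|_F^2-2\sqrt\Delta\,\varepsilon^{-3/4}\le\mathbb E_vR(f,\mu_v)\le\|\mu_v\|_F^2-c_1d^{1/4}+\Delta .
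$$
Hence $\Delta\ge\min\{c_1d^{1/4}/2,\ c_1^2d^{1/2}\varepsilon^{3/2}/16\}$. The result follows because $\varepsilon^{3/2}$ is a constant multiple of $d^{-3/8}$. ∎

## 7 Conclusion

We have shown that, in Gaussian denoising, convex regularizers match all pseudo-contractive denoisers within a factor of four at every signal. A denoiser that no convex regularizer matches in this sense must expand some distances. We have also shown that a single convex regularizer competes with a whole family, up to a constant factor and a logarithmic remainder. With leading constant one, no estimator achieves such a remainder in general.

Three gaps remain. The best leading constant for aggregation by a regularizer lies between two and four, and we have no nontrivial lower bound on the constant in Theorem 10(i). We do not claim that the exponent $1/8$ is optimal. Finally, Theorem 10 is an existence result and gives no efficient way to evaluate the regularizer.

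## A Proof of Lemma 16

Let $W=g/\kappa$. This is a matrix from the Gaussian orthogonal ensemble, with off-diagonal variance $1/d$. Let $\rho$ be the semicircle law, with density $\sqrt{4-x^2}/(2\pi)$ on $[-2,2]$. For $\operatorname{Im}\zeta>0$, its Stieltjes transform $m(\zeta)=\int(x-\zeta)^{-1}d\rho(x)$ satisfies $|m|\le1$ and $m^2+\zeta m+1=0$. In particular,
$$
|1+m(\zeta)|^2\le|\zeta-2|,\qquad|1-m(\zeta)|^2\le|\zeta+2|. \tag{9}
$$
We need the local semicircle law.

**Theorem 17 ([13, 18]).** *For all sufficiently large $d$, each statement below holds with probability at least $1-d^{-10}$. The interval $I$, the unit vector $v$ and the point $\zeta$ are arbitrary but deterministic, with $|\zeta|\le3$ and $\operatorname{Im}\zeta\ge d^{-3/4}$.*

*(a) $\|W\|_{\rm op}\le2+d^{-2/3+0.01}$.*

*(b) The number of eigenvalues of $W$ in $I$ differs from $d\cdot\rho(I)$ by at most $d^{0.01}$.*

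*(c) The quantity $G(\zeta)=v^T(W-\zeta)^{-1}v$ satisfies*
$$
|G(\zeta)-m(\zeta)|\le d^{0.01}\Big(\sqrt{\frac{\operatorname{Im}m(\zeta)}{d\operatorname{Im}\zeta}}+\frac1{d\operatorname{Im}\zeta}\Big).
$$

Let $A=W+\theta vv^T$ have eigenvalues $x_1\ge\dots\ge x_d$, and let $\nu$ be its spectral measure at $v$. Write the soft-thresholding function at level $2-\eta$ as $h=h_+-h_-$, where $h_\pm(x)=\max(\pm x-2+\eta,0)$. Since $\mathcal S_{\lambda_d}(\mu_v+g)=\kappa h(A)$,
$$
\|\mu_v\|_F^2-R(\mathcal S_{\lambda_d},\mu_v)=\frac d2\Big(2\theta\,\mathbb E\!\int h\,d\nu-\mathbb E\operatorname{tr}h(A)^2\Big). \tag{10}
$$

Put $x_0=2-\eta/2$, $b_1=\eta/320$ and $b_2=\eta/4$. Consider the points
$$
\zeta_1=x_0+ib_1,\qquad\zeta_2=x_0+ib_2,\qquad\zeta_3=-2+i\eta .
$$
Let $\mathcal E$ be the event on which (a) holds, (b) holds for the two half-lines $\{\pm x>2-\eta\}$, and (c) holds at these three points. Its complement has probability $O(d^{-10})$. Every fixed moment of $\|W\|_{\rm op}$ is bounded. By the Cauchy–Schwarz inequality, the complement therefore contributes $O(d^{-4})$ to $\mathbb E\int h\,d\nu$ and to $\mathbb E\operatorname{tr}h(W)^2$.

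**The first term in (10).** We work on $\mathcal E$. By the Sherman–Morrison formula, the Stieltjes transform of $\nu$ is $u=G/(1+\theta G)$. We compare it with $u_0=m/(1+\theta m)$.

At each of the three points, (9) gives $\operatorname{Im}m\le\varepsilon$. Thus (c) gives $|G-m|=O(d^{-3/8+0.01})=o(\varepsilon)$. Since $|1+\theta m|\ge\varepsilon$,
$$
|u-u_0|\le2|G-m|/\varepsilon^2=o(1/\varepsilon). \tag{11}
$$

We next bound $u_0$ at these points. On $[x_0-b_1,x_0+b_1]$, the density of $\rho$ is at least $\sqrt3\,\varepsilon/(4\pi)$. Hence $\operatorname{Im}m(\zeta_1)\ge\sqrt3\,\varepsilon/8\ge\varepsilon/5$. By (9), $|1+\theta m(\zeta_1)|\le2\varepsilon$ and $\operatorname{Re}m(\zeta_3)\ge0$. Using $\operatorname{Im}u_0=\operatorname{Im}m/|1+\theta m|^2$, we obtain
$$
\operatorname{Im}u_0(\zeta_1)\ge\frac1{20\varepsilon},\qquad|u_0(\zeta_2)|\le\frac1\varepsilon,\qquad|u_0(\zeta_3)|\le1. \tag{12}
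$$

Let $P_k(x)=\operatorname{Im}(x-\zeta_k)^{-1}$. If $|x-x_0|\ge b_2$, then $P_1(x)\le P_2(x)/40$. Otherwise, $P_1(x)\le1/b_1$ and $h_+(x)\ge b_2$. It follows that $h_+\ge b_1b_2(P_1-P_2/40)$ everywhere. By (11) and (12),
$$
\int h_+\,d\nu\ge\frac{\eta^2}{1280}\cdot\frac{1-o(1)}{40\varepsilon}.
$$
By (a), the spectrum of $A$ lies above $-2-\eta$, where $h_-\le4\eta^2P_3$. Hence
$$
\int h_-\,d\nu\le4\eta^2\operatorname{Im}u(\zeta_3)=o(\eta^{3/2}).
$$
For large $d$, we conclude that
$$
\theta\,\mathbb E\!\int h\,d\nu\ge10^{-5}\eta^{3/2}. \tag{13}
$$

**The second term in (10).** Eigenvalue interlacing gives
$$
\operatorname{tr}h(A)^2\le h_+(x_1)^2+\operatorname{tr}h(W)^2 .
$$
We have $\rho(\{|x|>2-\eta\})\le\frac4{3\pi}\eta^{3/2}$. On $\mathcal E$, for large $d$, the matrix $h(W)$ therefore has at most $d\eta^{3/2}$ nonzero eigenvalues, each of size at most $2\eta$. Thus $\operatorname{tr}h(W)^2\le4d\eta^{7/2}$.

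To bound $x_1$, let $\gamma\sim N(0,I_d)$. On the unit sphere, the increments of $w\mapsto w^TWw$ have variance at most those of $w\mapsto2\langle\gamma,w\rangle/\sqrt d$. The Sudakov–Fernique inequality for processes with equal means [32] gives
$$
\mathbb E\,x_1\le\mathbb E\max_{0\le q\le1}\Big(q^2+\frac{2|\langle\gamma,v\rangle|}{\sqrt d}+\frac{2\|\gamma\|}{\sqrt d}\sqrt{1-q^2}\Big)\le2+O(d^{-1/2}),
$$
because $q^2+2\sqrt{1-q^2}\le2$. The Gaussian Poincaré inequality gives $\operatorname{Var}x_1\le2/d$. Hence $\mathbb E\,h_+(x_1)^2=O(1/d)=o(\eta^{3/2})$. Since $d\eta^2=10^{-6}$,
$$
\mathbb E\operatorname{tr}h(A)^2\le\big(4\cdot10^{-6}+o(1)\big)\eta^{3/2}. \tag{14}
$$

By (13) and (14), the quantity in (10) is at least $\tfrac12\cdot10^{-5}\,d\eta^{3/2}$ for large $d$. This is a positive constant multiple of $d^{1/4}$. ∎
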